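# Approximate Realizability Suffices for $s$-Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust Markov decision processes (MDPs) with arbitrarily many states, given a simulator of the nominal model and a function class that approximates the optimal robust value function. For ordinary MDPs this information is not enough: planning can take exponentially many queries even when the optimal value is exactly linear. We show that $s$-rectangular Kullback–Leibler and $\chi^2$ ambiguity sets remove this obstacle, provided that one-step outcomes are noisy. With linear features, the finite-horizon problem is solved in polynomial time, without Bellman completeness, state coverage, an action gap, or a regularizer. There is also no approximation-error floor. Once the features meet a fixed inverse-polynomial tolerance, every accuracy $\epsilon$ is reached in time polynomial in $1/\epsilon$. The query bound extends to every class of polynomial star number and metric entropy. A lower bound shows that, among convex classes of polynomial entropy, these are exactly the tractable ones. The guarantee fails for $(s,a)$-rectangular sets. It extends to discounted problems when the class approximates the early value iterates.

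## 1 Introduction

A policy computed from an estimated MDP can fail when the estimate is wrong. Robust MDPs (RMDPs) guard against this by letting an adversarial nature choose the transition probabilities from an ambiguity set (Iyengar, 2005; Nilim and El Ghaoui, 2005). In an $(s,a)$-rectangular set, nature has a separate budget for each action. In an $s$-rectangular set, the actions of a state share one budget (Wiesemann et al., 2013). The second model is less conservative. It is usually regarded as the harder one, because its optimal policies are randomized.

When the state space is large, both the policy and nature must be represented compactly. Wang et al. (2024) propose an *entropy parametric* kernel for this purpose. The worst case in a Kullback–Leibler (KL) ball is an exponential tilt of the nominal kernel by the robust value function, so they tilt by a linear approximation of that function. Their convergence analysis concerns tabular models and does not cover this parameterization. It leaves a basic question: *is a good approximation architecture for the optimal robust value enough to find a globally optimal robust policy efficiently?*

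Results for ordinary MDPs suggest that it is not. With an exactly linear optimal value function in dimension $d$ and horizon $H$, planning can require $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ queries (Weisz et al., 2022). Inexact features also impose an error floor (Du et al., 2020a). The goal of this paper is to show that the answer is nevertheless positive for $s$-rectangular divergence balls. There are four contributions.

The first is an algorithm, *Double-Loop Robust Rollout* (DRR), which works with any value function class. Its query complexity is polynomial in the horizon, the number of actions, $1/\epsilon$, and the star number and log-cardinality of the class. The class has to approximate the optimal value only to a tolerance that **does not depend on $\epsilon$**.

The second is a polynomial-time implementation for linear features. To our knowledge, it is the first such guarantee for divergence-based RMDPs under realizability of the optimal value alone.

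The third is the inner loop behind both results. A shared divergence budget makes the saddle point of each one-step game stable. Consequently, playing the saddle point for a critic with error $\delta$ changes the expected return by only $\mathcal O(\delta^{3/2})$. Nested rollouts therefore turn a coarse critic into an arbitrarily accurate one.

The fourth is a pair of lower bounds. For convex classes, a polynomial star number is necessary. For $(s,a)$-rectangular sets, the error floor persists even when the class contains a single function.

The results have limits. We need a simulator that can return to visited states, noise in the one-step outcomes, and, for KL balls, a one-step likelihood-ratio bound. The discounted result needs more than approximability of the optimal value. The polynomials have very large degree, so the results concern tractability and not practical speed.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 analyzes the outer loop, and Section 5 constructs the inner loop. Section 6 proves the lower bounds.

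We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. Running times count real arithmetic operations, simulator queries, and feature evaluations.

## 2 Related Work

Robust approximate dynamic programming was analyzed by Tamar et al. (2014) under a contraction condition. Zhou et al. (2023) show that divergence balls of any radius can violate this condition, and they design other ambiguity sets. Further guarantees use completeness and coverage (Panaganti et al., 2022), a linear model of the dynamics (Ma et al., 2022), or a realizable model class (Blanchet et al., 2023). Li et al. (2026) treat continuous states with $s$-rectangular mixtures of generating kernels. For non-rectangular sets, policy optimization is NP-hard even when subgradients are easy to compute (Kitamura et al., 2026). We take the question and the idea of tilting by a critic from Wang et al. (2024), but use none of their convergence theorems.

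For ordinary MDPs with a linear optimal value, TensorPlan has query complexity exponential in the number of actions (Weisz et al., 2021), and the problem is computationally hard (Kane et al., 2023). An action gap restores tractability in several settings (Du et al., 2020a; Mhammedi et al., 2024). In deterministic systems, a gap also absorbs a small misspecification (Du et al., 2020b).

The two closest works concern regularized objectives. Grill et al. (2019) use the smoothness of entropy-regularized Bellman operators to obtain fine value estimates recursively from coarse ones. Our inner loop follows this idea. Their method falls back on sparse sampling at coarse accuracy and is not polynomial in the horizon. Foster et al. (2025) learn single-agent KL-regularized MDPs with resets when the optimal regularized action value is linear. In our problem the objective is unregularized, two players must be controlled, and the class may be nonlinear and misspecified. That $s$-rectangular ambiguity acts as a policy regularizer was observed by Derman et al. (2021). Our stability proof uses the decomposition of the robust Bellman update into one projection problem per action, due to Ho et al. (2022).

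The outer loop combines halving (Littlestone, 1988) with small certificates, as in exact learning (Hegedüs, 1995; Hellerstein et al., 1996). The star number comes from Hanneke and Yang (2015). Our definition is a variant of the real-valued one of Foster et al. (2021).

## 3 The Model

### 3.1 Robust Markov Decision Processes

The stage $h$ counts the remaining steps. Each stage has a countable state set $\mathcal S_h$, and each state has at most $A$ actions. Taking action $a$ in $s\in\mathcal S_h$ produces a cost and a next state $(c,s')\in[-1,1]\times\mathcal S_{h-1}$ with nominal law $P_{hsa}$. We consider two settings.

- **Finite horizon.** Here $h\le H$ and $\gamma\in(0,1]$. We set $\Gamma:=H$.
- **Discounted.** Here $\gamma<1$, the model does not depend on $h$, and $h=\infty$ is allowed, with $\infty-1=\infty$. We set $\Gamma:=1/(1-\gamma)$.

Let $\psi(t)=t\ln t-t+1$ (KL) or $\psi(t)=(t-1)^2/2$ ($\chi^2$), and fix a radius $\kappa\in(0,1]$. At each state, nature picks for every action a probability density $r_a$ with respect to $P_{hsa}$. For a distribution $\pi$ over actions, define

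$$
(\mathcal T_\pi v)(s):=\sup\Big\{\sum_a\pi_a\,\mathbb E_{P_{hsa}}\big[r_a\cdot(c+\gamma v(s'))\big]\ :\ \sum_a\mathbb E_{P_{hsa}}[\psi(r_a)]\le\kappa\Big\}.
$$

The optimal robust values are $v_0=0$ and $v_h(s)=\min_\pi(\mathcal T_\pi v_{h-1})(s)$. In the discounted setting, $v_\infty$ is the fixed point of this recursion. The robust value $v^\pi_h$ of a Markov policy is defined in the same way, without the minimization. All these functions are bounded by $\Gamma$ in absolute value. The $(s,a)$-rectangular model replaces the shared constraint by $\mathbb E[\psi(r_a)]\le\kappa$ for each $a$.

We make two assumptions on the one-step payoff $g:=c+\gamma v_{h-1}(s')$ under every $P_{hsa}$.

**Assumption 1 (noise).** The law of $g$ has a Lebesgue density bounded by $1/\sigma$, where $\sigma\in(0,1]$.

**Assumption 2 (KL only).** For every $\beta\ge0$ such that the tilt $r=\exp(\beta g)/\mathbb E[\exp(\beta g)]$ satisfies $\mathbb E[\psi(r)]\le\kappa$, we have $r\le C$ almost surely. For $\chi^2$ we assume nothing and set $C:=1$.

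Assumption 1 holds for arbitrary dynamics if the cost, given the next state, has density at most $1/\sigma$. Assumption 2 concerns a single transition, so likelihood ratios of trajectories may still be exponential in the horizon. For example, suppose that successors have probability at least $p_{\min}$ and that costs are $c_{sas'}$ plus independent uniform noise. Then $C=8/p_{\min}$ suffices (Appendix B). Both assumptions are in force in Sections 4 and 5.

### 3.2 Planning with Function Approximation

We use the online planning protocol of Kearns et al. (2002). A planner is called at a pair $(h,s)$. It may sample the nominal law at $s$ and at any state returned by an earlier sample, and then it outputs an action. Its output distributions define a Markov policy $\pi$. The planner is *$\epsilon$-optimal* if $v^\pi_h\le v_h+\epsilon$ at every state, for all $h\le H$ in the finite-horizon setting and for $h=\infty$ in the discounted one. Query bounds are worst-case bounds per call.

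Each state comes with an observed descriptor $x(s)\in\mathcal X$, such as a feature vector. The planner knows a class $\mathcal F$ of real functions on $\mathcal X$, and we write $f(s)$ for $f(x(s))$.

**Definition 1.** A *$\theta$-star of size $N$* consists of points $x_1,\dots,x_N\in\mathcal X$, functions $f_1,\dots,f_N\in\mathcal F$, and an arbitrary function $f_0$, such that

$$
|f_i(x_i)-f_0(x_i)|>\theta,\qquad |f_i(x_j)-f_0(x_j)|\le\theta/\sqrt N\quad(j\ne i).
$$

The *star number* $\mathfrak s(\mathcal F,\theta)$ is the supremum of the sizes of $\theta$-stars.

Linear classes in dimension $d$ have star number at most $2d+2$. In general, the star number is $\mathcal O(1+d_E)$, where $d_E$ is the eluder dimension (Russo and Van Roy, 2013) at scale $\theta/2$. It can be far smaller than $d_E$. Appendix B proves these facts.

**Definition 2.** An RMDP is *$\rho$-realizable* by $\mathcal F$ if, for each $h=1,\dots,H$, some $f_h^\star\in\mathcal F$ satisfies $\|f^\star_h-v_h\|_\infty\le\rho$. In the discounted setting we take $H:=\lceil\Gamma\ln(\Gamma/\rho)\rceil$, so that $\|v_H-v_\infty\|_\infty\le\rho$.

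In the finite-horizon setting, this condition involves only the optimal value function. It says nothing about the values of other policies or the Bellman updates of other functions.

## 4 Double-Loop Robust Rollout

DRR maintains a critic $\hat f=(\hat f_1,\dots,\hat f_H)$. The inner loop uses the critic to guide rollouts. The outer loop checks the critic at the states where it was used, and corrects it if necessary. Throughout, let

$$
\delta_0:=c_0\Big(\frac{\kappa\sigma^2}{AC\Gamma^3}\Big)^2, \tag{1}
$$

where $c_0>0$ is a sufficiently small absolute constant. For now we treat the inner loop as an oracle with the following guarantee, which is proved in Section 5.

**Theorem 3 (inner loop).** *Fix any critic, any pair $(h,s)$ with $h\ge1$, and any $\alpha\in(0,\delta_0]$. The procedure $\mathrm{Refine}(h,s,\alpha)$ makes at most $\alpha^{-104}$ queries and critic evaluations, and uses $\mathrm{poly}(1/\alpha)$ further time. It returns a number $y$ and an action distribution $\hat\pi$. It reads the critic only at stages below $h$ if $h<\infty$, and only at stage $\infty$ otherwise.*

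*With probability at least $1-\alpha$, the following implication holds. If $|\hat f_j(s')-v_j(s')|\le\delta_0$ at every pair $(j,s')$ that was read, then*

$$
|y-v_h(s)|\le\alpha\qquad\text{and}\qquad(\mathcal T_{\hat\pi}v_{h-1})(s)\le v_h(s)+4\alpha. \tag{2}
$$

Checking every value that was read would lead to a recursion of exponential size. DRR instead pools the states read at each stage and checks a small subset.

Fix $\rho\le\delta_0/10$. A subset $\mathcal Z$ of a finite pool $\mathcal U$ is a *certificate* for $\hat f_h$ if every $f\in\mathcal F$ satisfies

$$
|f-\hat f_h|\le5\rho\ \text{ on }\mathcal Z\quad\Longrightarrow\quad|f-\hat f_h|\le\delta_0/2\ \text{ on }\mathcal U. \tag{3}
$$

An update of $\hat f_h$ with a pair $(s,y)$ is *valid* if $|y-f_h^\star(s)|\le2\rho$ and $|y-\hat f_h(s)|>3\rho$. The algorithm needs a way to find certificates of size at most $n_c$. It also needs an update rule under which a sequence of valid updates at one stage has length at most $n_u$. Set

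$$
n:=(Hn_u+1)(Hn_c+1),\qquad\alpha:=\min\Big\{\rho,\frac{\epsilon}{6\Gamma^2n}\Big\}.
$$

> **Algorithm 1: Double-Loop Robust Rollout, called at $(h_0,s_0)$**
>
> Initialize the critic. Perform at most $Hn_u+1$ passes, each as follows.
>
> 1. Empty the pools $\mathcal U_1,\dots,\mathcal U_H$. During the pass, add $s$ to $\mathcal U_h$ whenever Refine reads $\hat f_h(s)$. Reads at stage $\infty$ use $\hat f_H$ and go to $\mathcal U_H$.
> 2. Compute $(y_0,\hat\pi)=\mathrm{Refine}(h_0,s_0,\alpha)$.
> 3. For $h=H,\dots,1$, find a certificate $\mathcal Z_h\subseteq\mathcal U_h$ for $\hat f_h$. For each $s\in\mathcal Z_h$, obtain $y_{hs}$ from $\mathrm{Refine}(h,s,\alpha)$.
> 4. Call $(h,s)$ a *discrepancy* if $s\in\mathcal Z_h$ and $|y_{hs}-\hat f_h(s)|>3\rho$. If there is none, output an action drawn from $\hat\pi$.
> 5. Otherwise, take a discrepancy with the smallest $h$ and update $\hat f_h$ with $(s,y_{hs})$.
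>
> If the passes run out or an update is undefined, output any action.

**Lemma 4.** *If the RMDP is $\rho$-realizable by $\mathcal F$, then Algorithm 1 is $\epsilon$-optimal and makes at most $n\alpha^{-104}$ queries.*

*Proof.* There are at most $n$ calls to Refine, which gives the query bound. Given the past, each call has a fixed critic and fresh randomness. Hence the implication in Theorem 3 holds for all calls with probability at least $1-n\alpha$. Assume this event and consider one pass.

Calls at stage $h$ add states only to pools below $h$. Thus $\mathcal U_h$ is complete when $\mathcal Z_h$ is chosen. Let $h^\ast$ be the smallest stage with a discrepancy, or $H+1$ if there is none. We claim that

$$
|\hat f_h-v_h|\le\delta_0/2+\rho\quad\text{on }\mathcal U_h,\qquad h<h^\ast. \tag{4}
$$

Suppose that (4) holds at all stages below some $h\le\min\{h^\ast,H\}$. The calls at stage $h$ then read only accurate values. By (2), $|y_{hs}-f_h^\star(s)|\le\alpha+\rho\le2\rho$ on $\mathcal Z_h$. If $h<h^\ast$, it follows that $|f_h^\star-\hat f_h|\le5\rho$ on $\mathcal Z_h$, and (3) gives (4) at stage $h$. This proves the claim by induction. If $h=h^\ast$, the same bound on $y_{hs}$ shows that the update is valid.

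All updates are therefore valid, so some pass ends without a discrepancy. In that pass, (4) holds at every stage. Reads at stage $\infty$ have error at most $\delta_0/2+2\rho\le\delta_0$. Hence the call in step 2 satisfies (2).

Outside the event, the excess $(\mathcal T_{\hat\pi}v_{h_0-1})(s_0)-v_{h_0}(s_0)$ is at most $2\Gamma$. The map $\pi\mapsto(\mathcal T_\pi v)(s_0)$ is convex, so the output distribution $\pi=\mathbb E[\hat\pi]$ satisfies

$$
(\mathcal T_\pi v_{h_0-1})(s_0)\le v_{h_0}(s_0)+4\alpha+2\Gamma n\alpha\le v_{h_0}(s_0)+\epsilon/\Gamma.
$$

This holds at every input. The operator $\mathcal T_\pi$ is monotone and satisfies $\mathcal T_\pi(v+b)=\mathcal T_\pi v+\gamma b$ for constants $b$. Iterating gives $v^\pi\le v+\epsilon$. ∎

### 4.1 Global Optimality: General Function Classes

Small certificates exist whenever large stars do not.

**Lemma 5.** *Let $\mathcal F$ be finite, let $\mathfrak s\ge\max\{1,\mathfrak s(\mathcal F,\delta_0/2)\}$ be an integer, and let $\rho=\delta_0/(10\sqrt{\mathfrak s+1})$. Every function $\hat f$ on $\mathcal X$ has a certificate of size at most $2\mathfrak s\ln|\mathcal F|+1$ in every pool.*

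*Proof.* Start with $\mathcal Z=\emptyset$. Let $\mathcal D$ be the set of $f\in\mathcal F$ that violate (3), and suppose that it is nonempty. For each $f\in\mathcal D$, pick $s_f\in\mathcal U$ with $|f(s_f)-\hat f(s_f)|>\delta_0/2$. Draw an arc $f\to f'$ if $|f(s_{f'})-\hat f(s_{f'})|>5\rho$. Every vertex has a loop.

Any $\mathfrak s+1$ vertices with no arcs between distinct members would form a $(\delta_0/2)$-star with center $\hat f$. So the underlying simple graph has independence number at most $\mathfrak s$. By Turán's theorem, its average degree is at least $|\mathcal D|/\mathfrak s-1$. Counting its loop, some $f'$ therefore has in-degree at least $|\mathcal D|/(2\mathfrak s)$.

Adding $s_{f'}$ to $\mathcal Z$ removes all these in-neighbors from $\mathcal D$. After $t$ such steps, $|\mathcal D|\le|\mathcal F|\exp(-t/(2\mathfrak s))$, which proves the bound. ∎

**Theorem 6.** *Let $\mathcal F$, $\mathfrak s$ and $\rho$ be as in Lemma 5, and suppose that the RMDP is $\rho$-realizable by $\mathcal F$. For every $\epsilon\in(0,1)$, DRR is $\epsilon$-optimal with*

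$$
\mathrm{poly}\big(\Gamma,\ A,\ C,\ 1/\kappa,\ 1/\sigma,\ \mathfrak s,\ \ln|\mathcal F|,\ 1/\epsilon\big)
$$

*queries. The tolerance $\rho$ does not depend on $\epsilon$.*

*Proof.* For each stage, keep a set $\mathcal V_h\subseteq\mathcal F$, initially all of $\mathcal F$, and let $\hat f_h$ be its pointwise median. An update with $(s,y)$ deletes every $f$ with $|f(s)-y|>2\rho$.

A valid update keeps $f_h^\star$. It deletes at least half of $\mathcal V_h$, because the median is more than $3\rho$ from $y$. Thus $n_u\le\log_2|\mathcal F|$. Lemma 5 bounds $n_c$, and Lemma 4 completes the proof. ∎

An infinite class can be replaced by a $(\rho/2)$-net in the supremum norm, chosen inside the class. This does not increase the star number, so the theorem applies to every $(\rho/2)$-realizable RMDP. The implementation above enumerates the class and is efficient only in queries.

### 4.2 Global Optimality: Linear Parameterization

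For linear classes, both components can be implemented in polynomial time. Let $\mathcal F=\{\eta^\top\phi:\|\eta\|\le B\}$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le1$.

**Theorem 7.** *Suppose that the RMDP is $\rho$-realizable by this class, with $\rho=\delta_0/(10\sqrt{2d})$. For every $\epsilon\in(0,1)$, DRR is $\epsilon$-optimal and runs in time $\mathrm{poly}(\Gamma,A,C,1/\kappa,1/\sigma,d,B,1/\epsilon)$.*

*Proof.* We use the following fact about optimal design (Todd, 2016; Lattimore et al., 2020). Given finitely many vectors in $\mathbb R^d$, one can compute in polynomial time a distribution $\mu$ on $\mathcal O(d^2)$ of them with the following property. The matrix $G=\mathbb E_\mu[\phi\phi^\top]$ is invertible on the span of the vectors, and $\phi^\top G^{-1}\phi\le2d$ for all of them.

Apply this to the features of the pool, and let $\mathcal Z$ be the support of $\mu$. By the Cauchy–Schwarz inequality,

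$$
\max_{s\in\mathcal U}|w^\top\phi(s)|\le\sqrt{2d}\,\max_{s\in\mathcal Z}|w^\top\phi(s)|\qquad\text{for all }w\in\mathbb R^d.
$$

So $\mathcal Z$ is a certificate for every linear critic.

Let $\hat f_h=\hat\eta_h^\top\phi$, starting from $\hat\eta_h=0$. An update with $(s,y)$ adds $\rho\varsigma\phi(s)$ to $\hat\eta_h$, where $\varsigma$ is the sign of $y-\hat f_h(s)$. Write $f^\star_h=\eta_h^\top\phi$. A valid update has $\varsigma(\eta_h-\hat\eta_h)^\top\phi(s)>\rho$, so it decreases $\|\eta_h-\hat\eta_h\|^2$ by at least $\rho^2$. Hence $n_u\le B^2/\rho^2$, and Lemma 4 applies. The pools have polynomial size by Theorem 3, so every step takes polynomial time. ∎

## 5 Solving the Inner Loop

We now prove Theorem 3. Section 5.1 studies a one-step game built from samples. Section 5.2 chains these games into rollouts.

### 5.1 Stability of the Sampled Game

Let $g=(g_{ai})$ be an array with one row for each of at most $A$ actions, and with $m$ columns. Write $\langle\cdot\rangle$ for the average over the column index. Nature's feasible set and the payoff are

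$$
\mathcal R:=\Big\{r\ge0:\ \langle r_a\rangle=1\ \text{for all }a,\ \ \sum_a\langle\psi(r_a)\rangle\le\kappa\Big\},\qquad J(\pi,r;g):=\sum_a\pi_a\langle r_ag_a\rangle.
$$

The value of the game is $u(g):=\min_\pi\max_{r\in\mathcal R}J(\pi,r;g)$. The *gap* of a feasible pair $(\hat\pi,\hat r)$ is $\max_rJ(\hat\pi,r;g)-\min_\pi J(\pi,\hat r;g)$.

Call $g$ *spread* if its entries lie in $[-\Gamma,\Gamma]$ and every interval of length $\sigma/400$ contains at most $m/200$ entries of each row. Put

$$
\nu:=10^{-5}\sigma,\qquad\Lambda:=\frac{72A\Gamma}{\kappa\nu^2}.
$$

The next lemma is where $s$-rectangularity is essential.

**Lemma 8.** *Let $g$ be spread and $\|\hat g-g\|_\infty\le\delta$. If $(\hat\pi,\hat r)$ has gap at most $\zeta\le\delta$ for $\hat g$, then*

$$
|J(\hat\pi,\hat r;g)-u(g)|\le\zeta+2\sqrt{3\Lambda}\;\delta^{3/2}.
$$

*Proof.* Define the budget that nature needs to raise the payoff of action $a$ to level $u$:

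$$
I_a(u):=\min\{\langle\psi(r)\rangle:\ r\ge0,\ \langle r\rangle=1,\ \langle rg_a\rangle\ge u\}.
$$

This function is convex, nonnegative and nondecreasing, and $I_a(-\Gamma)=0$.

*Step 1: $I_a$ is smooth wherever it is at most one.* Suppose that $I_a(u)\le1$, and let $r$ attain it. Let $\mathcal G=\{i:r_i\ge1/2\}$, $p=|\mathcal G|/m$ and $q=\langle r\mathbf 1_{\mathcal G}\rangle\ge1/2$. Both divergences satisfy $\psi(t)\ge t(\ln t-1)$ and $\psi\ge0$. Jensen's inequality gives

$$
1\ge p\,\psi(q/p)\ge q\,(\ln(q/p)-1).
$$

Hence $\ln(q/p)\le3$ and $p>1/41$.

A spread array has $m\ge200$, so $|\mathcal G|\ge5$ and $j:=\lfloor|\mathcal G|/3\rfloor\ge|\mathcal G|/5\ge m/205$. Sort $\mathcal G$ by the payoffs $g_{ai}$. Let $w_0$ equal $1$ on its top $j$ indices, $-1$ on its bottom $j$ indices, and $0$ elsewhere. More than $m/200$ indices lie between the two groups, so the payoffs of the groups are separated by at least $\sigma/400$. Thus $\langle w_0g_a\rangle\ge\nu$. The vector $w=w_0/\langle w_0g_a\rangle$ is supported on $\mathcal G$ and satisfies

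$$
\langle w\rangle=0,\qquad\langle wg_a\rangle=1,\qquad\|w\|_\infty\le1/\nu.
$$

For $|t|\le\nu/4$, the density $r+tw$ is feasible at level $u+t$ and is at least $1/4$ on $\mathcal G$. Since $\psi''\le4$ on $[1/4,\infty)$,

$$
I_a(u+t)+I_a(u-t)-2I_a(u)\le4t^2/\nu^2.
$$

In particular, $I_a$ is finite and continuous near $u$. Let $\beta_a\ge0$ be a subgradient at $u$. Using $I_a(u-t)\ge I_a(u)-\beta_at$, we obtain

$$
I_a(u+t)\le I_a(u)+\beta_at+4t^2/\nu^2,\qquad|t|\le\nu/4. \tag{5}
$$

Taking $t=-\nu/4$ shows that $\beta_a\le5/\nu$.

*Step 2: an exact saddle point.* By the minimax theorem, $u^\star:=u(g)$ is the largest $u$ with $\sum_aI_a(u)\le\kappa$. Step 1 applies at $u^\star$, and continuity gives $\sum_aI_a(u^\star)=\kappa$. Take the subgradients $\beta_a$ at $u^\star$, and let $\beta=\sum_a\beta_a$. Convexity and $I_a(-\Gamma)=0$ give $I_a(u^\star)\le2\Gamma\beta_a$. Therefore

$$
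\kappa/(2\Gamma)\le\beta\le5A/\nu.
$$

Let $\pi^\star_a=\beta_a/\beta$, and let $r_a^\star$ attain $I_a(u^\star)$. For every $r\in\mathcal R$, the subgradient inequalities give

$$
\sum_a\langle\psi(r_a)\rangle\ge\sum_aI_a(\langle r_ag_a\rangle)\ge\kappa+\beta\big(J(\pi^\star,r;g)-u^\star\big). \tag{6}
$$

It follows that $J(\pi^\star,r;g)\le u^\star\le J(\pi,r^\star;g)$ for all feasible $\pi$ and $r$.

*Step 3: nature is stable.* The gap of $(\hat\pi,\hat r)$ for $g$ is at most $\zeta+2\delta\le3\delta$. The midpoint $\bar r=(\hat r+r^\star)/2$ thus has $J(\pi^\star,\bar r;g)\ge u^\star-3\delta/2$.

Both divergences satisfy $\psi''(t)\ge1/(1+t)$. By the Cauchy–Schwarz inequality, the second derivative of $\langle\psi(\cdot)\rangle$ along the segment from $r_a^\star$ to $\hat r_a$ is at least $\langle|\hat r_a-r_a^\star|\rangle^2/2$. Together with (6), this gives

$$
\kappa-\tfrac32\beta\delta\le\sum_a\langle\psi(\bar r_a)\rangle\le\kappa-\tfrac1{16}\sum_a\langle|\hat r_a-r^\star_a|\rangle^2.
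$$

So, for each $a$,

$$
\langle|\hat r_a-r_a^\star|\rangle\le\sqrt{120A\delta/\nu}\le2\sqrt{3\Lambda\delta}. \tag{7}
$$

*Step 4: the policy is stable.* Nature can punish a deviation by moving budget toward the actions that are played too often. Put $z=\hat\pi-\pi^\star$ and $x=\|z\|_1/(2\Lambda)\le1/\Lambda$, and define

$$
t_a=x\Big(\operatorname{sgn}z_a-\sum_b\pi_b^\star\operatorname{sgn}z_b\Big)-\Lambda x^2.
$$

Then $|t_a|\le3x\le\nu/4$. By (5) and the lower bound on $\beta$,

$$
\sum_aI_a(u^\star+t_a)\le\kappa-\beta\Lambda x^2+36Ax^2/\nu^2\le\kappa.
$$

Nature can therefore reach all the levels $u^\star+t_a$ simultaneously. Hence

$$
3\delta\ge\sum_a\hat\pi_at_a=x\|z\|_1-\Lambda x^2=\frac{\|z\|_1^2}{4\Lambda},\qquad\text{so}\qquad\|\hat\pi-\pi^\star\|_1\le2\sqrt{3\Lambda\delta}. \tag{8}
$$

*Step 5: the first-order error cancels.* We use the saddle inequalities for $g$ and then the gap bound for $\hat g$:

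$$
\begin{aligned}
u^\star&\le J(\hat\pi,r^\star;g)\le J(\hat\pi,\hat r;g)+\zeta+J(\hat\pi,\,r^\star-\hat r;\,g-\hat g),\\
u^\star&\ge J(\pi^\star,\hat r;g)\ge J(\hat\pi,\hat r;g)-\zeta+J(\pi^\star-\hat\pi,\,\hat r;\,g-\hat g).
\end{aligned}
$$

By (7) and (8), the last term in each line is at most $2\delta\sqrt{3\Lambda\delta}$ in absolute value. ∎

We also need the sampled game to approximate the true one. The proof is in Appendix A.

**Lemma 9.** *Fix $(h,s)$. For each action, draw $m$ outcomes $(c_{ai},s'_{ai})$ from $P_{hsa}$, and set $g_{ai}=c_{ai}+\gamma v_{h-1}(s'_{ai})$. Suppose that the empirical distribution function of each row is uniformly within $\omega\le1/800$ of the true one. Then, almost surely, $g$ is spread and every $\pi$ satisfies*

$$
\Big|\max_{r\in\mathcal R}J(\pi,r;g)-(\mathcal T_\pi v_{h-1})(s)\Big|\le4C\Gamma\sqrt\omega.
$$

*In particular, $|u(g)-v_h(s)|\le4C\Gamma\sqrt\omega$.*

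### 5.2 Nested Rollouts

Define the tolerances $\delta_k:=\delta_{k-1}^{5/4}$. Let $K\ge1$ be the smallest index with $\delta_{K-1}\le\alpha$, and set

$$
\ell=70\ln(1/\delta_K),\qquad m_k=\lceil\ell\delta_k^{-8}\rceil,\qquad N_k=\lceil\ell\delta_k^{-3}\rceil.
$$

> **Algorithm 2: Refine$(h,s,\alpha)$**
>
> **Estimate$_k(h,s)$.** If $h=0$, return $0$. If $k=0$, return $\hat f_h(s)$ clipped to $[-\Gamma,\Gamma]$. Otherwise, generate $N_k$ rollouts from $(h,s)$, each consisting of $\min\{h,\lceil1/\delta_k\rceil\}$ successive calls to Step$_k$. Return their average discounted cost.
>
> **Step$_k(h,s)$.**
> 1. Draw $m_k$ nominal outcomes $(c_{ai},s'_{ai})$ for each action.
> 2. Set $\hat g_{ai}=c_{ai}+\gamma\,\mathrm{Estimate}_{k-1}(h-1,s'_{ai})$.
> 3. Find $(\hat\pi,\hat r)$ with gap at most $\delta_k^2$ for $\hat g$.
> 4. Select $(a,i)$ with probability $\hat\pi_a\hat r_{ai}/m_k$, and return $(c_{ai},s'_{ai})$.
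>
> **Output** $y=\mathrm{Estimate}_K(h,s)$, and the distribution $\hat\pi$ found in its first call to Step$_K$.

Line 3 is a bilinear game over explicit convex sets, and $r\equiv1$ is strictly feasible. Standard convex optimization solves it in time polynomial in $A$, $m_k$, $\Gamma$, $1/\kappa$ and $1/\delta_k$. Evaluating the resulting pair by rollouts is a sampled version of the Newton step of Pollatschek and Avi-Itzhak (1969).

For KL balls and an accurate linear critic, the exact solution at level $k=1$ has the form

$$
\hat r_{ai}\propto\exp\big(\beta_a(c_{ai}+\gamma\hat\eta^\top\phi(s'_{ai}))\big),
$$

up to clipping. This is the entropy kernel of Wang et al. (2024), with the cost included in the tilt and the temperatures determined by the game.

*Proof of Theorem 3.* The statement about which stages are read follows from the recursion.

*Cost.* A call to Estimate$_k$ makes at most $8A\ell^2\delta_k^{-12}\le\ell^2\delta_k^{-13}$ queries of its own. Each is followed by one call to Estimate$_{k-1}$. Since $\prod_{k=1}^K\delta_k\ge\delta_K^5$, the total number $Q$ of queries is at most $2\ell^{2K}\delta_K^{-65}$.

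We have $K\le5\ln\ln(1/\delta_K)$ and $\delta_K\le c_0$. So $2\ell^{2K}\le1/\delta_K$ when $c_0$ is small. Also $\delta_K\ge\alpha^{25/16}$, by the choice of $K$. Hence

$$
Q\le\delta_K^{-66}\le\alpha^{-104}.
$$

Each critic evaluation follows a query, and the time bound follows as well.

*The good event.* For each call to Step$_k$, let $g$ be the array of true payoffs, as in Lemma 9. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), a given row violates the hypothesis of that lemma with $\omega=\delta_k^4$ with probability at most $2\exp(-2m_k\omega^2)\le2\exp(-\ell)$.

Next, let $X=g_{ai}-J(\hat\pi,\hat r;g)$, where $(a,i)$ is the selected pair. Given everything before the selection, $X$ has mean zero and lies in an interval of length $2\Gamma$. This is true whether or not the critic is accurate. Within a call to Estimate$_k$, let $\bar X$ be the average of $\sum_t\gamma^tX_t$ over its rollouts. The Azuma–Hoeffding inequality gives

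$$
\mathbb P(|\bar X|>\delta_k/5)\le2\exp\big(-N_k\delta_k^2/(50\Gamma^3)\big)\le2\exp(-\ell).
$$

There are at most $2Q$ events of these two kinds. With probability at least $1-4\delta_K^4\ge1-\alpha$, none occurs.

*Accuracy.* Assume the good event, and assume that all critic values read have error at most $\delta_0$. We show by induction on $k$ that every call to Estimate$_k$ has error at most $\delta_k$. Clipping does not increase the error, so this holds for $k=0$.

For $k\ge1$, the induction hypothesis gives $\|\hat g-g\|_\infty\le\delta_{k-1}$ in every call Step$_k(j,s')$. Lemmas 8 and 9 then give

$$
|J(\hat\pi,\hat r;g)-v_j(s')|\le\delta_k^2+2\sqrt{3\Lambda}\,\delta_{k-1}^{1/4}\,\delta_k+4C\Gamma\delta_k^2\le\frac{3\delta_k}{5\Gamma}. \tag{9}
$$

The last inequality uses $\delta_0\le(300\Gamma^2\Lambda)^{-2}$ and $\delta_0\le1/(20C\Gamma^2)$, both of which follow from (1).

Consider a rollout $s_0=s,\dots,s_L$ with costs $c_t$. Let $J_t$ denote $J(\hat\pi,\hat r;g)$ at step $t$. The selected payoff at that step is $c_t+\gamma v_{h-t-1}(s_{t+1})$, so telescoping gives

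$$
\sum_{t<L}\gamma^tc_t-v_h(s)=\sum_{t<L}\gamma^tX_t+\sum_{t<L}\gamma^t\big(J_t-v_{h-t}(s_t)\big)-\gamma^Lv_{h-L}(s_L).
$$

We bound the three terms in absolute value. The first, averaged over the rollouts, is at most $\delta_k/5$. The second is at most $3\delta_k/5$, by (9). The third vanishes if $L=h$, which is always so in the finite-horizon setting. Otherwise it is at most $\Gamma\exp(-1/(\Gamma\delta_k))\le2\Gamma^3\delta_k^2\le\delta_k/5$. This completes the induction and gives $|y-v_h(s)|\le\delta_K\le\alpha$.

Finally, the pair found in the first call to Step$_K$ has gap at most $3\delta_{K-1}$ for the true array. Two applications of Lemma 9 give

$$
(\mathcal T_{\hat\pi}v_{h-1})(s)\le v_h(s)+3\delta_{K-1}+8C\Gamma\delta_K^2\le v_h(s)+4\alpha.\qquad∎
$$

## 6 Lower Bounds

We now show that the star number and the shared budget are both needed. The results hold for either divergence, even if the planner knows the state space and may query any state.

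### 6.1 The Star Number

We normalize the range of the class so that the costs in the construction stay in $[-1,1]$.

**Theorem 10.** *Let $\mathcal F$ be a convex class with values in $[-1/4,1/4]$ that has a $\theta$-star of size $N\ge1024$. There is a family of finite-horizon $s$-rectangular RMDPs, each $0$-realizable by $\mathcal F$, with*

$$
A=2,\qquad H\le\log_2N,\qquad\kappa=1,\qquad\sigma=\theta/(16H),\qquad C\le16,
$$

*on which every $(\theta/10)$-optimal planner needs more than $\sqrt N/(500\log_2N)$ queries.*

*Proof.* Put $\tau=\theta/\sqrt N\le\theta/32$ and $\bar f=f_N$. For distinct $i,j<N$,

$$
|f_i(x_i)-\bar f(x_i)|>\theta/2,\qquad|f_i(x_j)-\bar f(x_j)|\le2\tau.
$$

In particular, $\theta<1$. Keep at least $(N-1)/2$ indices on which $f_i(x_i)-\bar f(x_i)$ has a common sign $\varsigma$. Let $k=\lfloor\log_2((N-1)/2)\rfloor$, $H=k+1$ and $\gamma=1$.

*The reference model.* The states are the nodes of a binary tree of depth $k$, and depth $t$ is stage $H-t$. At each depth, give the nodes distinct descriptors among the retained points $x_i$.

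A *decision node* has two actions, one leading to each child. A *chance node* has one action, which leads to each child with probability $1/2$. The root is a decision node. The other internal nodes are decision nodes if $\varsigma=-1$ and chance nodes if $\varsigma=1$. Each leaf has one action, which ends the episode.

Let $\xi$ be independent noise, uniform on $[-\sigma/2,\sigma/2]$. For an internal node $s$, let $G_s(y_0,y_1)$ be the value of the one-step robust game in which moving to child $b$ costs $y_b+\xi$. This function is symmetric and monotone, and it commutes with adding constants.

At a decision node, $G_s-\min\{y_0,y_1\}\in[0,\sigma/2]$. At a chance node, $G_s-\max\{y_0,y_1\}\in[0,\sigma/2]$, because forcing one child costs nature a divergence of $\ln2$ or $1/2$.

Moving from $s$ to a child $s'$ costs $\bar f(s)-\bar f(s')-G_s(0,0)+\xi$. At a leaf, the cost is $\bar f(s)+\xi$ minus the worst-case mean of $\xi$. The optimal robust value of this model is $\bar f$.

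*The alternatives.* Fix a leaf $z$, with path $z_0,\dots,z_k=z$ from the root. Define

$$
\lambda_k=\varsigma\theta/2,\qquad\lambda_t=G_{z_t}(\lambda_{t+1},0)-G_{z_t}(0,0).
$$

Each $\lambda_t$ lies between $0$ and $\lambda_{t+1}$. For $t\ge1$, it is within $\sigma/2$ of $\lambda_{t+1}$. Hence $|\lambda_1|\ge15\theta/32$.

Let $V^\circ$ equal $\bar f+\lambda_t$ at $z_t$ and $\bar f$ off the path. It satisfies the Bellman equation of the reference model at every node except $z$.

If $z_t$ has descriptor $x_i$, let $V$ at depth $t$ be the convex combination of $\bar f$ and $f_i$ that agrees with $V^\circ$ at $z_t$. Then $V$ belongs to $\mathcal F$ at every stage, and $\|V-V^\circ\|_\infty\le2\tau$.

Define the model $M_z$ by adding to all costs at each node $s$ the constant $b_s$ that makes $V$ satisfy the Bellman equation there. The Bellman operator is nonexpansive, so $|b_s|\le4\tau$ for $s\ne z$. Also $|b_z|=\theta/2$. The costs lie in $[-1,1]$, and $M_z$ is $0$-realizable. Assumption 1 holds because of $\xi$, and Appendix B gives $C\le16$.

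*Indistinguishability.* Call a planner with $Q\le\sqrt N/(500\log_2N)$ queries at the root, and choose $z$ uniformly. A query at $s\ne z$ has total variation distance at most $4\tau/\sigma=64H/\sqrt N$ between $M_z$ and the reference model. In the reference model, the planner queries $z$ with probability at most $Q/2^k\le8Q/N$. So the two runs can be coupled to agree with probability at least $5/6$.

In $M_z$, the mean payoffs of the two root actions differ by at least $|\lambda_1|-2\tau\ge13\theta/32$. Which action is better depends on which subtree contains $z$. The reference run is independent of $z$ and picks the worse action with probability $1/2$. For some $z$, the planner therefore picks the worse action in $M_z$ with probability at least $1/3$.

The robust value of its policy is at least the nominal mean payoff of its action. The optimal value exceeds the smaller mean payoff by at most $\sigma/2$. The loss is thus at least $13\theta/96-\sigma/2>\theta/10$. ∎

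Together with Theorem 6, this characterizes the convex classes that make planning tractable.

**Corollary 11.** *Let $(\mathcal F_n)_{n\ge1}$ be convex classes with values in $[-1/4,1/4]$. Suppose that their log covering numbers in the supremum norm, at radius $\theta$, are at most $\mathrm{poly}(n,1/\theta)$. For finite-horizon $s$-rectangular RMDPs satisfying Assumptions 1 and 2, put $W=nHAC/(\kappa\sigma)$. The following are equivalent.*

1. *$\mathfrak s(\mathcal F_n,\theta)\le\mathrm{poly}(n,1/\theta)$.*
2. *The RMDPs that are $0$-realizable by $\mathcal F_n$ admit an $\epsilon$-optimal planner with $\mathrm{poly}(W,1/\epsilon)$ queries.*
3. *The same holds for the $\rho$-realizable RMDPs, for some $\rho=1/\mathrm{poly}(W)$ that does not depend on $\epsilon$.*

*Proof.* Theorem 6, applied to a net, shows that 1 implies 3. Clearly 3 implies 2. If 2 holds, then Theorem 10 shows that every $\theta$-star of size $N\ge1024$ satisfies $\sqrt N\le\mathrm{poly}(n,1/\theta,\log N)$. This gives 1. ∎

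### 6.2 The Shared Budget

**Theorem 12.** *Let $H\ge2$, $\kappa\in[0,1]$ and $\rho\in(0,1/2]$. There is a family of $(s,a)$-rectangular RMDPs with $A=2$, $\sigma=1/2$ and $C\le8$, each $\rho$-realizable by $\mathcal F=\{0\}$, on which every $\epsilon$-optimal planner with $\epsilon<\rho/3$ needs more than $2^H/12$ queries.*

*Proof.* Use the reference model above with depth $H-1$, $\bar f=0$, $\sigma=1/2$, and decision nodes only. With separate budgets, $G_s(y_0,y_1)=\min\{y_0,y_1\}+G_s(0,0)$ exactly.

Lower the cost of one leaf $z$ by $\rho$. The optimal value is then $-\rho$ on the path to $z$ and $0$ elsewhere. With at most $2^{H-1}/6$ queries, a planner finds a uniformly chosen $z$ with probability at most $1/6$. For some $z$, it picks the wrong root action with probability at least $1/3$, and so loses at least $\rho/3$. ∎

Take $\rho$ to be the tolerance of Theorem 7 and $\epsilon=\rho/4$. Under identical assumptions, the $s$-rectangular problem takes polynomial time, while the $(s,a)$-rectangular problem takes exponentially many queries.

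The same tree shows that neither a positive radius nor Assumption 1 can be dropped from Theorems 6 and 7. If $\kappa=0$, or if the noise is removed, the ambiguity sets are singletons and the two models coincide.

## 7 Conclusion

For noisy $s$-rectangular RMDPs with KL or $\chi^2$ ambiguity, a class that approximates the optimal finite-horizon value to a fixed tolerance suffices for planning to any accuracy. The planner runs in polynomial time for linear features. For convex classes of polynomial entropy, the star number determines whether polynomially many queries suffice. The mechanism is the shared budget, which stabilizes both players and is absent from ordinary and $(s,a)$-rectangular models. Natural next steps are to reduce the degree of the polynomials and to determine the largest admissible tolerance.

## Appendix A Deferred Proof for Section 5

*Proof of Lemma 9.* By Assumption 1, an interval of length $\sigma/400$ has empirical mass at most $1/400+2\omega\le1/200$. So $g$ is spread.

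Fix an action. For $b\in[0,\kappa]$, let $M(b)$ be the largest mean payoff attainable with divergence at most $b$ from the nominal law. Let $\tilde M(b)$ be the same quantity for the empirical law. The two expressions in the lemma are the suprema of $\sum_a\pi_a\tilde M_a(b_a)$ and $\sum_a\pi_aM_a(b_a)$ over $\sum_ab_a\le\kappa$. It therefore suffices to show that $|M(b)-\tilde M(b)|\le4C\Gamma\sqrt\omega$ for all $b$.

Replacing a density by its conditional expectation given the payoff preserves the mean and does not increase the divergence. So $M$ and $\tilde M$ depend only on the laws of the payoffs. Realize these laws on $(0,1)$ by their quantile functions $q$ and $\tilde q$. Both problems then range over the same densities $r$ on $(0,1)$. The $L_1$ distance between quantile functions equals that between distribution functions, so

$$
\|q-\tilde q\|_{L_1}\le2\Gamma\omega,\qquad\|q-\tilde q\|_{L_2}\le2\Gamma\sqrt\omega.
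$$

For $\chi^2$, every feasible density has $\|r\|_{L_2}\le\sqrt3$. The Cauchy–Schwarz inequality gives the claim.

For KL, the case $b=0$ compares two means, so let $b>0$. Define

$$
r_\beta(x)=\exp(\beta x)\Big/\int\exp(\beta q).
$$

The divergence of $r_\beta(q)$ is continuous in $\beta$ and vanishes at $\beta=0$. It tends to infinity with $\beta$, because the payoff has no atoms. Choose $\beta>0$ at which it equals $b$.

The Gibbs inequality states that $\int r\,w\le\int\psi(r)+\ln\int\exp(w)$ for every density $r$ and bounded $w$, with equality when $r\propto\exp(w)$. It gives

$$
M(b)=\int r_\beta(q)\,q=\beta^{-1}\Big(b+\ln\int\exp(\beta q)\Big).
$$

Using the density $r_\beta(q)\le C$ in the empirical problem shows that $\tilde M(b)\ge M(b)-C\|q-\tilde q\|_{L_1}$.

Almost surely, no sample exceeds the essential supremum of $q$. Below that point, $r_\beta$ is $\beta C$-Lipschitz. The Gibbs inequality and $\ln x\le x-1$ now give

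$$
\tilde M(b)\le M(b)+\beta^{-1}\ln\int r_\beta(\tilde q)\le M(b)+\beta^{-1}\int\big(r_\beta(\tilde q)-r_\beta(q)\big)\le M(b)+C\|q-\tilde q\|_{L_1}.
$$

Hence $|M(b)-\tilde M(b)|\le2C\Gamma\omega$. ∎

## Appendix B Examples for Section 3

**Uniform cost noise.** Suppose that the payoff is a function of the successor plus independent uniform noise, and that each successor has probability at least $p_{\min}$. An exponential tilt then factorizes into a tilt of the successor and a tilt of the noise, and their divergences add. The first factor has density at most $1/p_{\min}$.

Rescale the noise to $[0,1]$. The second factor has density $r_{\max}\exp(-b(1-x))$ for some $b\ge0$. Under this density, $b(1-x)$ has mean at most $1$, so the divergence is at least $\ln r_{\max}-1$. Since $\kappa\le1$, we get $r_{\max}\le\exp(2)<8$. Thus $C=8/p_{\min}$ suffices.

**Linear classes.** Given a $\theta$-star of size $N$, form the matrix

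$$
D_{ij}=\frac{f_i(x_j)-f_0(x_j)}{f_i(x_i)-f_0(x_i)}.
$$

It has rank at most $d+1$, trace $N$, and squared Frobenius norm at most $2N$. The inequality $(\operatorname{tr}D)^2\le\operatorname{rank}(D)\,\|D\|_F^2$ gives $N\le2d+2$.

**Eluder dimension.** Take a $\theta$-star of size $N\ge16$, and let $i\le N/16$. Then

$$
\sum_{j<i}(f_i(x_j)-f_N(x_j))^2\le(\theta/2)^2,\qquad|f_i(x_i)-f_N(x_i)|>\theta/2.
$$

So the eluder dimension at scale $\theta/2$ is at least $\lfloor N/16\rfloor$.

**Monotone functions.** Consider the nondecreasing functions from $\{1,\dots,S\}$ to $[0,1]$. Threshold functions show that the eluder dimension is $S$ at every scale below one.

In a $\theta$-star of size $N\ge64$, keep at least $(N-1)/2$ points at which $f_i(x_i)-f_N(x_i)$ has a common sign. These differences exceed $7\theta/8$ in absolute value, while $|f_i(x_j)-f_N(x_j)|\le\theta/4$ for $j\ne i$. Monotonicity of the $f_i$ forces $f_N$ to increase by more than $\theta/2$ between consecutive retained points. The star number is therefore $\mathcal O(1+1/\theta)$, independently of $S$.
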